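# A One-Inequality Proof of the Privacy Limits of Gossip Protocols in General Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Jin, Huang and Dai bounded the differential privacy and the prediction uncertainty of every gossip protocol in a general network, against an attacker who detects each transmission with probability $\alpha$. Their proof treats the synchronous setting, the network diameter, the network size and the decay centrality by four separate calculations. We obtain the whole theorem from one inequality, proved by exchanging the order of a finite double sum. The shorter argument also gives more: the prediction uncertainty is at most $(1-\alpha)/\alpha$ in every network, which implies the decay centrality bound. Finally, a short derivation of the closed-form guarantees of private gossip, run without a stopping rule, shows that this constant cannot be lowered.

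## I. Introduction

A gossip protocol spreads a message through random contacts between neighbors. Since most transmissions are made by relays, an observer who misses some of them may be unsure where the message started. A basic question is how much of this uncertainty any protocol can preserve.

The standard attack blames the first node seen transmitting. It appears in the analysis of Crowds [1]. Under the name *first-spy estimator*, it gives protocol-independent lower bounds on the detection probability in [2, Proposition 4.1] and [3, Theorem 2]. Bellet, Guerraoui and Hendrikx [4, Theorem 5] use it to find the optimal differential privacy and prediction uncertainty in complete networks with curious nodes. Guerraoui et al. [5] study pure differential privacy against curious nodes in general networks.

Jin, Huang and Dai [6] consider a different attacker, who samples transmissions throughout the network. Their main result [6, Theorem 1] bounds both privacy metrics for all gossip protocols in all connected networks. Their proof is elementary, and it is the only proof of that theorem we know of. For the prediction uncertainty, it fixes a suspect and estimates, separately for each other source, the probability that the suspect is seen first. The sum of these estimates is the decay centrality.

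We keep the attack of [6] and its observation that a distant node can be seen first only after many missed transmissions. What changes is the order of counting. For a fixed source, the possible wrong accusations are mutually exclusive, so a single estimate covers all of them. Averaging then finds a node that is rarely accused wrongly. Such counting of disjoint events is familiar from packing arguments in differential privacy [7], and we claim only its application here. This work makes two contributions.

1. All parts of [6, Theorem 1] are derived from one inequality, with no auxiliary lemma. The decay centrality bound is strengthened along the way to $c\le(1-\alpha)/\alpha$.
2. The formulas of [6, Theorem 2] for private gossip without a stopping rule are rederived by conditioning on one step. They show that the constant $(1-\alpha)/\alpha$ is optimal.

Section II fixes the model, Section III states and discusses the results, and Section IV concludes. The proofs are in the appendices. Appendix A alone is the complete proof of the main theorem.

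## II. System Model

The model is that of [6].

### A. Gossip Protocol

Let $G=(V,E)$ be a connected network with $n\ge2$ nodes, shortest-path distance $d(\cdot,\cdot)$ and diameter $D_G$. Initially only the source is informed. We use three properties of a gossip protocol:

- only informed nodes act;
- an action informs at most one node, which is a neighbor of the acting node;
- the source performs the first action.

The protocol may stop when all nodes are informed, as in [6], or keep running. Theorem 1 covers both cases.

### B. Time Model

In the *synchronous* setting, actions take place in rounds $0,1,2,\dots$, and the informed set is updated at the end of each round. Thus the source, and no other node, acts in round $0$. In the *asynchronous* setting, actions are triggered by independent Poisson clocks and so occur one at a time.

### C. Threat Model

Each action is detected with probability $\alpha\in(0,1]$, independently of the acting node and of the past. In the synchronous setting, the attacker learns the acting node and the round of each detected action. In the asynchronous setting, it learns only the ordered list of the acting nodes of the detected actions. The observation may be empty.

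### D. Privacy Model

For an event $S$ determined by the attacker's observation, let $p_i(S)$ be its probability when the source is $i$. Let $Q\subseteq V$ be a candidate set with at least two nodes.

**Definition 1.** A protocol is *$(\epsilon,\delta)$-differentially private within $Q$* if, for all $S$ and all $i,j\in Q$,

$$p_i(S)\le e^{\epsilon}p_j(S)+\delta. \tag{1}$$

**Definition 2.** Its *prediction uncertainty within $Q$* is

$$c_Q=\inf_{i\in Q,\;S:\,p_i(S)>0}\ \frac{\sum_{j\in Q\setminus\{i\}}p_j(S)}{p_i(S)}. \tag{2}$$

By Bayes' rule, the ratio in (2) equals the posterior odds against $i$ being the source, given $S$, under the uniform prior on $Q$. When no candidate set is mentioned, $Q=V$, and we write $c=c_V$.

## III. Privacy of Gossip Protocols in General Networks

### A. General Gossip Protocols

**Definition 3** ([8]). The *decay centrality* of node $i$ with parameter $\beta\in[0,1)$ is $C_\beta(i)=\sum_{j\ne i}\beta^{d(i,j)}$.

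The following is [6, Theorem 1], strengthened by the middle term of (4).

**Theorem 1.** *Suppose that a gossip protocol in $G$ is $(\epsilon,\delta)$-differentially private, with $\epsilon\ge0$, and has prediction uncertainty $c$. In the synchronous setting, $\delta\ge\alpha$ and $c=0$. In the asynchronous setting,*

$$\delta\ \ge\ \max\left[\alpha-e^{\epsilon}(1-\alpha)^{D_G},\ \ \alpha-e^{\epsilon}\,\frac{1-\alpha}{n-1}\right] \tag{3}$$

*and*

$$c\ \le\ \frac{1-\alpha}{\alpha}\ \le\ \min_{i\in V}\frac{C_{1-\alpha}(i)}{\alpha}. \tag{4}$$

*Proof:* Given in Appendix A. ∎

**Remark 1.** The four calculations in [6, Appendix A] are replaced by instances of inequality (7) below. It concerns a set $Q$ of nodes and a bound $b$ on the probability of wrongly accusing a member of $Q$.

| Conclusion | Argument in [6] | Instance of (7) |
|---|---|---|
| Synchronous bounds | Separate case | $Q=V$, $b=0$ |
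| First term of (3) | Distance estimate for pairs of nodes | $Q$ a diametral pair, $b=(1-\alpha)^{D_G}$ |
| Second term of (3) | Pigeonhole argument for one fixed source | $Q=V$, $b=1-\alpha$ |
| Bound (4) | Sum of $n-1$ distance estimates | The same instance and the same event |

In particular, the bound on $c$ needs no distances. It does not need independent detections either: for $Q=V$, the proof uses only that the first action is detected with probability at least $\alpha$. The second inequality in (4) is strict whenever $n\ge3$ and $\alpha<1$.

The proof establishes the following more general statement, which is (8) in Appendix A.

**Corollary 1.** *In the asynchronous setting, let $Q$ consist of $m\ge2$ nodes at pairwise distance at least $r$, where $r$ is a positive integer. Then $c_Q\le(1-\alpha)^r/\alpha$, and $(\epsilon,\delta)$-differential privacy within $Q$ requires*

$$\delta\ \ge\ \alpha-e^{\epsilon}\,\frac{(1-\alpha)^r}{m-1}.$$

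### B. Private Gossip Algorithm

This subsection is not needed for Theorem 1. Its purpose is to show that the new constant in (4) is the right one.

In private gossip [4], a single node is active. It contacts a uniformly random neighbor, which becomes the active node in its place. The acting nodes therefore form a simple random walk, whose transition matrix we denote by $A$. Let $\hat A_i$ be $A$ with row $i$ replaced by row $i$ of the identity matrix $I$, and put

$$h_{ji}=\alpha\,\bigl(I-(1-\alpha)\hat A_i\bigr)^{-1}[j,i].$$

The inverse exists because $\hat A_i$ is stochastic and $1-\alpha<1$. The formulas below are those of [6, Theorem 2].

**Theorem 2.** *Let $0<\alpha<1$, and run private gossip in the asynchronous setting without stopping. The least $\epsilon$ for which it is $(\epsilon,0)$-differentially private, and its prediction uncertainty, are given by*

$$e^{\epsilon}=\max_{j\ne i}\frac1{h_{ji}},\qquad c=\min_{i\in V}\sum_{j\ne i}h_{ji}. \tag{5}$$

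*Proof:* Given in Appendix B. ∎

**Remark 2.** The Markov chain calculation in [6] also treats the walk as never stopping, and this convention matters for Theorem 2. Suppose that the walk stops once all nodes are informed, and that $G$ is a path. One endpoint then never acts when the other endpoint is the source, so no finite $\epsilon$ is possible with $\delta=0$.

**Remark 3.** In the complete network, all $h_{ji}$ with $j\ne i$ have a common value $h$. By (9) below, $h=(1-\alpha)\bigl(1+(n-2)h\bigr)/(n-1)$. Hence (5) gives

$$e^{\epsilon}=1+\frac{\alpha(n-1)}{1-\alpha},\qquad c=\frac{(n-1)(1-\alpha)}{1+\alpha(n-2)}.$$

As $n\to\infty$, $c$ tends to $(1-\alpha)/\alpha$. So no smaller function of $\alpha$ alone bounds $c$ for all the networks and protocols of Section II. The decay centrality bound for this network is $(n-1)(1-\alpha)/\alpha$, which diverges. The value of $e^\epsilon$ exceeds the lower bound implied by (3) at $\delta=0$ by exactly $1$.

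## IV. Conclusions and Future Works

The general privacy limits of [6] have a common cause: the first detected node is the source with probability at least $\alpha$, and wrong accusations exclude one another. One exchange of summation turns this into all of the bounds, and it replaces decay centrality by a smaller constant that does not depend on the network.

We have not determined the best privacy attainable in a prescribed network. It would be interesting to know for which networks Corollary 1, optimized over $Q$, is close to attainable.

## Appendix A: Proof of Theorem 1

Let $S_i$ be the event that node $i$ is detected in round $0$ (synchronous), or that the attacker's list begins with $i$ (asynchronous). Let $Q$ consist of $m\ge2$ nodes at pairwise distance at least $r$, a positive integer. Put $b=0$ (synchronous) or $b=(1-\alpha)^r$ (asynchronous). For every source $j\in Q$,

$$p_j(S_j)\ge\alpha,\qquad \sum_{i\in Q\setminus\{j\}}p_j(S_i)\le b. \tag{6}$$

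The first bound holds because the source acts first. For the second, no other node acts in round $0$ in the synchronous setting. In the asynchronous setting, the events in the sum are disjoint, and each requires the first $r$ actions to be missed, since it takes at least $r$ actions to inform another node of $Q$.

Sum the second bound over $j\in Q$ and exchange the order of summation. The resulting $m$ terms, indexed by $i$, total at most $mb$. Hence some $i\in Q$ satisfies

$$\boxed{\ \sum_{j\in Q\setminus\{i\}}p_j(S_i)\le b.\ } \tag{7}$$

Use $S=S_i$ in (2), and in (1) averaged over $j\in Q\setminus\{i\}$. Since $p_i(S_i)\ge\alpha$,

$$c_Q\le\frac b\alpha,\qquad \delta\ge\alpha-e^{\epsilon}\frac{b}{m-1}. \tag{8}$$

Taking $Q=V$ and $r=1$ gives both synchronous claims, the second term of (3), and $c\le(1-\alpha)/\alpha$. Taking $Q$ to be two nodes at distance $r=D_G$ gives the first term of (3). Finally, every node $i$ has a neighbor, so $C_{1-\alpha}(i)\ge1-\alpha$, which completes (4). ∎

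## Appendix B: Proof of Theorem 2

Let $S_i$ be as in Appendix A. Fix $i$ and put $u_j=p_j(S_i)/p_i(S_i)$. This is positive because $G$ is connected and $0<\alpha<1$. For a source $j\ne i$, the event $S_i$ requires the first action to be missed, after which the process restarts at a random neighbor. Therefore

$$u_i=1,\qquad u_j=(1-\alpha)\sum_k A[j,k]\,u_k\quad(j\ne i). \tag{9}$$

This system is $\bigl(I-(1-\alpha)\hat A_i\bigr)u=\alpha e_i$, where $e_i$ is the $i$-th unit vector, so $u_j=h_{ji}$. By (9), $u_j\le(1-\alpha)\max_k u_k$ for $j\ne i$, so the maximum of $u$ is attained at $i$. Thus $0<h_{ji}\le h_{ii}=1$.

Since the walk never stops, almost surely exactly one of the events $S_i$ occurs. By the strong Markov property at the first detected action, the law of the whole observation given $S_i$ does not depend on the source. Hence, for every event $S$,

$$p_j(S)=\sum_i h_{ji}\,p_i(S\cap S_i). \tag{10}$$

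Let $K$ and $c^*$ be the two right-hand sides in (5). For all nodes $i,j,k$,

$$h_{ki}\le1\le K h_{ji},\qquad \sum_{l\ne k}h_{li}\ \ge\ \sum_{l\ne i}h_{li}\ \ge\ c^*\ \ge\ c^*h_{ki}.$$

Multiply by $p_i(S\cap S_i)$ and sum over $i$. By (10),

$$p_k(S)\le K\,p_j(S),\qquad \sum_{l\ne k}p_l(S)\ge c^*\,p_k(S).$$

So the protocol is $(\ln K,0)$-differentially private and $c\ge c^*$. Since $p_j(S_i)=h_{ji}\,p_i(S_i)$, each constant is attained by the event $S_i$ for an optimizing index $i$ in (5). ∎
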